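# Unbiased peer counting in overlay networks: tours from a marked set

Claude

*Autonomous unpublished manuscript*

**Abstract** The Random Tour estimate of the size $N$ of an overlay is exactly unbiased, but its cost is linear in $N$. Estimates based on collisions are much cheaper, but they are biased. We ask what exact unbiasedness costs.

We describe a method, *Mark&Tour*, that is unbiased on every connected overlay, however it is tuned. Given a lower bound $\lambda$ on the spectral gap of the Laplacian and an upper bound $\bar N$ on $N$, it reaches relative variance $1/\ell$ with $O(M+(\Delta/\lambda)\log\bar N)$ messages on average. Here $\Delta$ is the maximum degree and
$$M=\sqrt{N\ell}+\frac{\Delta}{\lambda}\Big(\ell+\sqrt{\frac{N\ell}{\Delta+1/\lambda}}\Big).$$

We then show that every method, biased or not, needs $\Omega(M)$ messages in the worst case. This holds when peers initially know their neighbours only by port number, for $201\le\Delta\le\sqrt N$, $\lambda\le c\Delta$ and $100\le\ell\le cN\min(1,\lambda)$, where $c$ is an absolute constant. If also $\lambda\ge(\log N)^2/N$ and $\bar N$ is polynomial in $N$, the two bounds match. For bounded degrees the optimal cost is then of order $\sqrt{N\ell/\lambda}$.

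## 1 Introduction

A peer in an overlay network sees only its own links. To learn the number $N$ of peers, or the sum of values that they hold, it has to explore the overlay. Massoulié, Le Merrer, Kermarrec and Ganesh [13] proposed two ways of doing so on an arbitrary topology, and the two have opposite merits.

*Random Tour* follows a random walk until it comes back to the initiator. It needs no prior knowledge and is exactly unbiased on every connected overlay. On a regular overlay, however, one tour takes $N$ messages on average.

*Sample&Collide* draws nearly uniform samples until it has seen $\ell$ repetitions. It reaches relative variance $1/\ell$ with about $\bar d\log(N)\sqrt{N\ell}/\lambda_2$ messages, where $\bar d$ is the average degree and $\lambda_2$ is the spectral gap of the Laplacian. It must be tuned with bounds on $\lambda_2$ and $\log N$, and it is only asymptotically unbiased. A wrong bound can leave a systematic error that averaging does not remove.

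How much must one pay to keep the exact unbiasedness of Random Tour? We show that, over a wide range of parameters, one pays only a constant factor over the best biased method. To do so we determine the optimal cost itself, which is of order
$$M=\sqrt{N\ell}+\frac{\Delta}{\lambda}\Big(\ell+\sqrt{\frac{N\ell}{\Delta+1/\lambda}}\Big)\tag{1}$$
for overlays with degrees at most $\Delta$ and gap at least $\lambda$. Corollary 1 gives the range in which this is proved.

Our method marks peers until the marked set is easy to hit, and then runs tours from that set. It uses the same prior knowledge as Sample&Collide. If that knowledge is wrong, the cost and the variance may suffer, but the mean is still correct.

Marking combines random walks with flooding. Walks are efficient when degrees are large, because of an inequality between the spectra of the two Laplacians of a graph (Lemma 3). Flooding is efficient when degrees and gap are small. The analysis also removes the initiator's degree from the variance bound for the original Random Tour.

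Section 2 discusses earlier work. Section 3 presents and analyses the method, Section 4 proves the lower bound, and Section 5 concludes. Four lemmas are proved in the appendix.

## 2 Related Work

### 2.1 Estimation techniques

Estimates based on return times were developed further by Cooper, Radzik and Siantos [5]. Avrachenkov, Ribeiro and Sreedharan [2] shortened tours by merging a set of nodes into a "super-node". They proved that this is unbiased, bounded the variance for a given set, and experimented with sets found by a random walk. Our tours are theirs. What we add is a way to choose the set and the number of tours at optimal total cost.

Katzir, Liberty and Somekh [9] extended collision counting to degree-biased samples. The best bounds we know of are due to Ben-Hamou, Oliveira and Peres [3], who count intersections of whole trajectories. On a regular graph with relaxation time $t_{\rm rel}$, they reach constant accuracy in $O(t_{\rm rel}^{3/4}\sqrt N)$ steps. They also prove this optimal, already on cubic graphs, among methods that only observe random walks from the initiator. On cubic graphs with $t_{\rm rel}\le N/\log^2N$, Mark&Tour takes $O(\sqrt{t_{\rm rel}N})$ messages when $\bar N$ is polynomial in $N$.

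Kowalski and Mosteiro [10] combine flooding with random walks to elect a leader when $N$ is known. The spectral sum $Q$ of Section 3.4 comes from the study of intersection times [15]. Spreading a unit mass over the neighbours of a node, as we do to bound $Q$, is a familiar step in resistance estimates [12].

### 2.2 Lower bounds

Kanade, Mallmann-Trenn and Verdugo [8] give lower bounds for arbitrary exploration at constant accuracy, of order $\sqrt N$ on sparse regular graphs. These do not grow as the gap shrinks.

Our constructions borrow two ideas. Gilbert, Robinson and Sourav [6] hide a few links between cliques to bound the cost of leader election. Chierichetti and Haddadan [4] hide small subgraphs behind rare links to bound the cost of sampling, averaging and counting. We need versions of both that are tight in the degree, the gap and the accuracy at once.

## 3 The Mark&Tour method

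The overlay is a connected simple graph on a node set $V$, with $N\ge2$ nodes and $m$ edges. Its degree vector is $d$, its average degree is $\bar d=2m/N$, and $\Delta$ is an upper bound on the degrees. Its Laplacian is $L=D-A$, where $D=\mathrm{diag}(d)$ and $A$ is the adjacency matrix. The eigenvalues of $L$ are $0<\lambda_2\le\dots\le\lambda_N$. We wish to estimate $\Phi=\sum_v\phi(v)$, which equals $N$ when $\phi\equiv1$.

The links of each node are numbered by *ports*, and cost is counted in *probes*. At first only the initiator $i$ is known. A probe names a known node and one of its ports. It returns the identity, degree and value of the node at the other end, and the port of arrival. One step of a random walk is one probe.

A probe takes $O(1)$ messages if a peer can write to any peer whose identity it has learnt. Conversely, suppose that peers start with only their own identity, value and ports, and stay idle until contacted. Then any protocol can be simulated with at most one probe per message, however long the messages are.

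### 3.1 Basic algorithm

For a nonempty set $S$, let $\mathrm{vol}(S)=\sum_{v\in S}d_v$. A *tour from $S$* starts at $Y_0=v\in S$ with probability $d_v/\mathrm{vol}(S)$. It follows a simple random walk until the first $n\ge1$ with $Y_n\in S$, and records
$$Z_\phi=\sum_{j=0}^{n-1}\frac{\phi(Y_j)}{d_{Y_j}} .$$
We call $Z=Z_{\mathbf 1}$ the *duration* of the tour. Its number of steps is $Z_d$.

We also use the continuous time random walk (CTRW) $X_s$ with generator $-L$. It is simulated with a timer, as in [13], at one probe per jump.

The parameters are $\ell\ge1$, $\lambda>0$ and $\bar N\ge2$.

1. Start four independent CTRWs at $i$, two *markers* and two *scouts*. Run each for time $\theta_0=\ln(\bar N)/\lambda$.
2. For $\theta=1/\lambda,2/\lambda,4/\lambda,\dots$, perform the following round with $T=250\,\ell\theta$, until a round succeeds.
   - Continue each marker for time $T$ and mark every node of these two segments. For each segment compute $W=\int d_{X_s}\,ds$, obtaining $W_1$ and $W_2$.
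   - Flood: take a port of a marked node that has not yet been flooded, chosen by a fixed rule, probe it and mark the node found. Do this $\lceil W_1+W_2\rceil$ times, or until no such port is left.
   - Continue each scout for time $\theta$. The round *succeeds* if both of these segments contain a marked node.
3. Let $S$ be the marked set, and keep the last value of $T$. Run tours from $S$ until their total duration exceeds $T$, and count them. Do this twice, and let $k$ be the larger count.
4. Run $k$ fresh tours. Output $\widehat\Phi$, the average of their values $\mathrm{vol}(S)Z_\phi$.

**Theorem 1** *On every connected overlay, and from every initiator, the following hold.*

*(a) For any parameters, Mark&Tour terminates almost surely and $\mathbf E\widehat\Phi=\Phi$.*

*(b) If $\lambda\le\lambda_2$ and $N\le\bar N$, then $\mathrm{Var}(\widehat\Phi)\le N^2\max_v\phi(v)^2/\ell$.*

*(c) Under the assumptions of (b), the expected cost is $O(M+(\Delta/\lambda)\log\bar N)$. It is also*
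$$O\Big(\sqrt{N\ell}+\ell\Big(\frac{\sqrt m}{\lambda}+\log N\Big)+\frac{\bar d}{\lambda}\log\bar N\Big).$$

All implied constants in this paper are absolute.

### 3.2 Lack of bias

Let $\Gamma_S$ be the inverse of the submatrix of $L$ on $V\setminus S$, padded with zeros. Let $\tau_S$ be the hitting time of $S$ by the CTRW. Then
$$(\Gamma_S\phi)_v=\mathbf E_v\int_0^{\tau_S}\phi(X_s)\,ds .$$
This is also the mean sum of $\phi/d$ along a simple random walk from $v$ before it hits $S$. The next statement is Kac's formula for sets, as used in [2].

**Proposition 1** *For every nonempty $S$, $\mathbf EZ_\phi=\Phi/\mathrm{vol}(S)$.*

Proof: Let $h=\Gamma_S\phi$. A node $w\notin S$ has $(L\mathbf 1_{V\setminus S})_w$ neighbours in $S$. Conditioning on the first step gives
$$\mathrm{vol}(S)\,\mathbf EZ_\phi=\sum_{v\in S}\phi(v)+\mathbf 1_{V\setminus S}^\top Lh .$$
The right side equals $\Phi$, because $Lh=\phi$ outside $S$. □

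Proof of Theorem 1(a): Each round floods a new port unless all nodes are marked, in which case the round succeeds. So there are at most $2m+1$ rounds, and the later steps end almost surely. Given $S$ and $k$, the output has mean $\Phi$ and absolute mean at most $\sum_v|\phi(v)|$. □

### 3.3 Analysis of variance

Let $u=\mathbf 1/N$ and $\pi=d/2m$, and let $e_v$ be the unit vector at $v$. Write $\mathcal E(f)=f^\top Lf$, and let $L^+$ be the pseudo-inverse of $L$. For a vector $x$ with zero sum, put
$$\|x\|_*^2=x^\top L^+x=\sup_f\big(2x^\top f-\mathcal E(f)\big).$$
Then $\|x\|_*^2\le\|x\|_2^2/\lambda_2$ and $\|Lf\|_*^2=\mathcal E(f)$.

For any $x$, put $|x|_S^2=x^\top\Gamma_Sx$. This is the same supremum, restricted to functions that vanish on $S$. Hence, if $\nu$ is supported on $S$ and has the same sum as $x$,
$$|x|_S\le\|x-\nu\|_* .\tag{2}$$

We measure the quality of $S$ by its mean hitting time from a uniform node,
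$$H(S)=\mathbf E_u\tau_S=N|u|_S^2 .$$

**Lemma 1** *A tour from $S$ satisfies $\mathbf EZ^2/\mathbf EZ\le3H(S)+4/\lambda_2$.*

Proof: Let $h=\Gamma_S\mathbf 1$, so that $\mathbf 1^\top h=\mathcal E(h)=NH(S)$. Let $f_v=1/d_v$ and $a=\sum_vf_v$. By Proposition 1, a tour visits $v$ on average $d_v/\mathrm{vol}(S)$ times. Expanding $Z^2$ and using the Markov property gives
$$\mathrm{vol}(S)\,\mathbf EZ^2=a+2f^\top Ah=a+2NH(S)-2f^\top Lh .\tag{3}$$
Now $2|f^\top Lh|\le\mathcal E(f)+\mathcal E(h)$, and $\mathcal E(f)\le f^\top Df=a$. So (3) is at most $2a+3NH(S)$. Testing the gap on $e_v$ gives $\lambda_2\le2d_v$, whence $a\le2N/\lambda_2$. Divide by $\mathrm{vol}(S)\mathbf EZ=N$. □

The scouts test whether $H(S)$ is small. The next lemma, in the spirit of Aldous and Brown [1], bounds both errors of this test. Its proof is in the appendix.

**Lemma 2** *For every nonempty $S$ and every $\theta>0$, with $H=H(S)$,*
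$$\mathbf P_u(\tau_S\le\theta)\le\frac{e(\theta+1/\lambda_2)}{H},\qquad \mathbf P_u(\tau_S>\theta)\le\frac{2H(H+1/\lambda_2)}{\theta^2}.$$

For the rest of Section 3, assume $\lambda\le\lambda_2$ and $N\le\bar N$. At times $s\ge\theta_0$, the transition probabilities of the CTRW are within $e^{-\lambda_2s}\le1/N$ of $1/N$.

Imagine that the rounds continue for ever. Then the law of any segment in step 2 is at most twice the law of a segment started from $u$. Let $S_\theta$ be the marked set after round $\theta$, which depends only on the markers. Let $\hat\theta$ be the value of $\theta$ in the first successful round.

Put $x_\theta=H(S_\theta)/\theta$ and $\kappa=4e$. The scouts are independent and $\theta\ge1/\lambda_2$. So, given the markers, Lemma 2 yields
$$\mathbf P(\text{round }\theta\text{ succeeds})\le\frac{\kappa^2}{x_\theta^2},\qquad \mathbf P(\text{round }\theta\text{ fails})\le\frac{8(H(S_\theta)+1/\lambda)^2}{\theta^2}.\tag{4}$$

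Proof of Theorem 1(b): The sets $S_\theta$ increase, so $x_{2\theta}\le x_\theta/2$. By (4),
$$\mathbf Ex_{\hat\theta}\le\kappa+\mathbf E\sum_{\theta:\,x_\theta>\kappa}\frac{\kappa^2}{x_\theta}\le3\kappa .$$

Now condition on steps 1 and 2, and let $\mu=\mathbf EZ=N/\mathrm{vol}(S)$. By Markov's inequality, each count in step 3 is at most $y$ with probability at most $y\mu/T$. The two counts are independent, so
$$\mathbf E\frac1k\le\int_0^\infty\min\Big(1,\frac{\mu^2}{T^2z^2}\Big)dz=\frac{2\mu}{T}.$$

We may assume $|\phi|\le1$, so that $|Z_\phi|\le Z$. The output has mean $\Phi$ given $S$ and $k$. Its variance given steps 1 and 2 is therefore at most
$$\mathrm{vol}(S)^2\,\mathbf EZ^2\cdot\frac{2\mu}{T}=\frac{2N^2}{T}\,\frac{\mathbf EZ^2}{\mathbf EZ}\le\frac{2N^2(3x_{\hat\theta}+4)}{250\,\ell},$$
by Lemma 1. Take expectations and note that $2(9\kappa+4)<250$. □

*Remark 1* The case $S=\{i\}$ is the original Random Tour, for which [13] bounds the variance by $2d_iN^2/\lambda_2$. The factor $d_i$ can be removed. Write $e_i-u=Le_i/d_i+(Ae_i/d_i-u)$ and expand the square to get
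$$\|e_i-u\|_*^2\le\frac{1}{d_i}\Big(1-\frac2N+\frac1{\lambda_2}\Big).$$
In (3) we now have $f^\top Lh=a-N/d_i$. Using (2),
$$\mathbf E(d_iZ)^2\le2d_iNH(\{i\})+2N\le2N^2(1+1/\lambda_2).$$
So the variance of Random Tour is at most $(1+2/\lambda_2)N^2$.

### 3.4 The role of the spectrum

We next bound how fast $H(S_\theta)$ decreases. Let $\gamma_2\le\dots\le\gamma_N$ be the positive eigenvalues of $D^{-1}L$. Choose eigenvectors with $L\psi_j=\gamma_jD\psi_j$ such that the vectors $D^{1/2}\psi_j$ are orthonormal. For $x$ with zero sum,
$$\|x\|_*^2=\sum_{j\ge2}\frac{(\psi_j^\top x)^2}{\gamma_j}.\tag{5}$$
In particular, $\|D\psi_j\|_*^2=1/\gamma_j$. Define
$$Q=\sum_{j\ge2}\gamma_j^{-2},\qquad R=\min\Big(Q,\frac m{\gamma_2}\Big),\qquad \sigma=2m\|\pi-u\|_*^2,\qquad \omega=L^+d .$$
The two terms in $R$ govern marking by walks and marking by flooding. Both $\sigma$ and $\omega$ vanish on regular graphs. The next lemma, proved in the appendix, bounds these quantities in terms of $\lambda_2$.

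**Lemma 3** *Every connected simple graph satisfies*
$$Q\le2N+\frac{4m}{\lambda_2^2},\qquad \max_v\omega_v\le\frac{6\sqrt m}{\lambda_2}+2\ln N+2 .$$
*Moreover, $\gamma_2\ge\lambda_2/\Delta$ and $\sigma\le\min(\Delta/\lambda_2,\max_v\omega_v)$.*

Put
$$\delta_\theta=\mathbf E\min\Big(1,\frac{8(H(S_\theta)+1/\lambda)^2}{\theta^2}\Big).$$
By (4), $\delta_\theta$ bounds the probability that round $\theta$ fails. It also bounds $\mathbf P(x_\theta>\kappa)$.

**Lemma 4** *We have $\delta_\theta=O(\theta_*^2/\theta^2)$, where*
$$\theta_*=\frac1\lambda+\min\Big(\frac{\sigma+\sqrt{R/\ell}}{\bar d},\ \frac{\sqrt{N/\ell}}{\lambda}\Big).$$

Proof: For $x$ with zero sum,
$$\mathbf E_u\Big(\int_0^Tx_{X_s}\,ds\Big)^2=\frac2N\int_0^T(T-s)\,x^\top e^{-sL}x\,ds\le\frac{2T}{N}\|x\|_*^2 .\tag{6}$$

Consider a segment of length $T$ started from $u$. The vector $\nu=\int_0^Td_{X_s}e_{X_s}\,ds$ is supported on the nodes visited and has sum $W$. By (6) with $x=d-\bar d\,\mathbf 1$, the variable $W$ has mean $T\bar d$ and variance at most $2T\bar d\sigma$.

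Also $\psi_j^\top(\nu-W\pi)=\int_0^T(D\psi_j)_{X_s}\,ds$ for $j\ge2$. So (5) and (6) give
$$\mathbf E_u\|\nu-W\pi\|_*^2\le\frac{2TQ}{N}.$$

Let $\mathcal A$ be the event that at least one marker has $W\ge T\bar d/2$ in round $\theta$. By Chebyshev's inequality and the independence of the markers,
$$\mathbf P(\mathcal A^c)\le\Big(\frac{16\sigma}{T\bar d}\Big)^2 .$$
Write $S=S_\theta$ and $H_1=N|\pi|_S^2$. By (2), each marker satisfies $W|\pi|_S\le\|\nu-W\pi\|_*$. Hence $\mathbf E[H_1;\mathcal A]\le32Q/(T\bar d^2)$.

Flooding gives a second bound. Apply (2) and (5) with $\pi$ conditioned on $S$ in the role of $\nu$. This gives $|\pi|_S^2\le1/(\gamma_2\mathrm{vol}(S))$. After flooding, either $S=V$ or $\mathrm{vol}(S)\ge W_1+W_2$. Hence $H_1\le4m/(\gamma_2T\bar d^2)$ on $\mathcal A$. Together,
$$\mathbf E[H_1;\mathcal A]\le\frac{32R}{T\bar d^2}.$$

Since $|u|_S\le|\pi|_S+\|u-\pi\|_*$, we have $H(S)\le2H_1+2\sigma/\bar d$. Using $\min(1,z^2)\le z$ for $z\ge0$, we obtain
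$$\delta_\theta\le\Big(\frac{16\sigma}{T\bar d}\Big)^2+\frac{256R}{T\theta\bar d^2}+\frac{64(\sigma/\bar d+1/\lambda)^2}{\theta^2}.$$
As $T=250\,\ell\theta$, this proves the lemma for the first term of the minimum.

For the second term, let $\nu'=\int_0^Te_{X_s}\,ds$. Applying (6) to orthonormal eigenvectors of $L$ gives
$$\mathbf E_u\|\nu'-Tu\|_*^2\le\frac{2T}{N}\sum_{j\ge2}\lambda_j^{-2}\le\frac{2T}{\lambda^2}.$$
By (2), $\mathbf EH(S)\le4N/(\lambda^2T)$. It remains to note that $\delta_\theta\le4\mathbf EH(S)/\theta+16/(\lambda\theta)^2$. □

### 3.5 Complexity/Accuracy trade-off

**Proposition 2** *The expected cost from initiator $i$ is at most $8\omega_i+O(\ell\bar d\theta_*+\bar d\theta_0)$.*

Proof: Summing over the rounds, Lemma 4 and $\delta_\theta\le1$ give $\sum_\theta\theta\delta_\theta=O(\theta_*)$. Since $\hat\theta=1/\lambda+\sum_{\theta<\hat\theta}\theta$, it follows that $\mathbf E\hat\theta=O(\theta_*)$. By (4),
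$$\mathbf EH(S_{\hat\theta})\le\kappa\,\mathbf E\hat\theta+\mathbf E\sum_{\theta:\,x_\theta>\kappa}\frac{\kappa^2\theta}{x_\theta}\le\kappa\,\mathbf E\hat\theta+\kappa\sum_\theta\theta\delta_\theta=O(\theta_*).$$

*Steps 3 and 4.* We use Lorden's inequality [11]: sums of i.i.d. nonnegative copies of $Z$ overshoot any level by at most $\mathbf EZ^2/\mathbf EZ$ on average. Proposition 1 gives $\mathbf EZ_d=\bar d\,\mathbf EZ$. So, by Wald's identity and Lemma 1, each run of step 3 has conditional mean cost at most $\bar d\,(T+3H(S)+4/\lambda)$. Step 4 costs on average no more than the two runs together. The total is $O(\ell\bar d\theta_*)$.

*Steps 1 and 2.* Each of the four walks runs until a time $\rho\le\theta_0+500\,\ell\hat\theta$. Given the other three walks, $\rho$ is a bounded stopping time. Since $L\omega=d-\bar d\,\mathbf 1$, Dynkin's formula gives the mean number of jumps:
$$\mathbf E\int_0^\rho d_{X_s}\,ds=\bar d\,\mathbf E\rho+\omega_i-\mathbf E\,\omega_{X_\rho}.$$

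To bound $\omega$, write
$$\omega=\int_0^{\theta_0}e^{-sL}(d-\bar d\,\mathbf 1)\,ds+e^{-\theta_0L}\omega .$$
The last term has norm at most $\|d\|_2/(\lambda N)\le\bar d/\lambda$. Hence, for every $v$,
$$-\bar d\,(\theta_0+1/\lambda)\le\omega_v\le\Delta\,(\theta_0+1/\lambda).\tag{7}$$
So each walk costs at most $\omega_i+O(\ell\bar d\theta_*+\bar d\theta_0)$ on average.

Finally, $W_1\ge T\min_vd_v\ge1$, so $\lceil W_1+W_2\rceil\le2(W_1+W_2)$. On average, flooding therefore costs at most twice as much as the two markers. □

Proof of Theorem 1(c): We have $\ell\bar d\theta_*\le\ell\bar d/\lambda+\ell\sigma+\sqrt{\ell R}$. Lemma 3 gives $\sigma\le\Delta/\lambda$ and
$$R\le2N+2N\min\Big(\frac{\Delta}{\lambda^2},\frac{\Delta^2}{\lambda}\Big)\le2N+\frac{4N(\Delta/\lambda)^2}{\Delta+1/\lambda}.$$
With (7), this proves the first bound. For the second, use $R\le Q$ and $\bar d\le\sqrt{2m}$, and bound both $\sigma$ and $\omega_i$ by $\max_v\omega_v$. Lemma 3 then applies. □

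We can now compare the method with Sample&Collide, whose cost is computed in [13] for a uniformly random initiator. For such an initiator, $\omega_i$ has mean zero. The second term of the minimum in $\theta_*$ then shows that Mark&Tour costs $O(\bar d(\sqrt{N\ell}+\log\bar N)/\lambda)$ on every overlay, for $\ell\le N$. When $\bar N$ is polynomial in $N$, this already saves a factor $\log N$.

On a $\Delta$-regular overlay the saving is larger. If in addition $\max(\ell,\log^2N)\le N/(\Delta+1/\lambda)$, the ratio of the two cost bounds is of order
$$\log(N)\cdot\min\Big(\frac{\Delta}{\lambda},\sqrt{\Delta+1/\lambda}\Big).$$

## 4 Lower bounds

In this section $N$ is an upper bound on the size. Let $\mathcal G(N,\Delta,\lambda)$ be the class of simple graphs with at most $N$ nodes, degrees at most $\Delta$ and gap at least $\lambda$. Ports, identities and the initiator are arbitrary.

Put $\varepsilon=\ell^{-1/2}$. An algorithm is *$\ell$-accurate* on a class if, on each graph of the class, it estimates the number of nodes within relative error $\varepsilon$ with probability at least $2/3$. It may know the parameters of the class, and it may be biased.

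**Theorem 2** *There is a constant $c>0$ with the following property. Let $201\le\Delta\le N/10$, $0<\lambda\le c\Delta$ and $100\le\ell\le cN\min(1,\lambda)$. Then every algorithm that is $\ell$-accurate on $\mathcal G(N,\Delta,\lambda)$ has worst-case expected cost*
$$\Omega\Big(\frac{\Delta}{\lambda}\Big(\ell+\sqrt{\frac{N\ell}{\Delta+1/\lambda}}\Big)\Big).$$
*If $\Delta\le\sqrt N$, this cost is also $\Omega(\sqrt{N\ell})$.*

**Corollary 1** *In the range of Theorem 2, suppose that $\Delta\le\sqrt N$ and $\lambda\ge(\log N)^2/N$. Then the least worst-case expected cost of an $\ell$-accurate algorithm is $\Theta(M)$. It is attained by an estimate that is unbiased on all connected graphs.*

*If moreover $\ell=100$ and $\lambda\ge1/\Delta$, the same holds for the larger class in which $\Delta$ bounds only the average degree. The cost is then $\Theta(\sqrt N(1+\sqrt\Delta/\lambda))$.*

Proof: Run Mark&Tour with parameters $3\ell$, $\lambda$ and $N$. It is $\ell$-accurate by Chebyshev's inequality. Since $\Delta+1/\lambda=O(N/\log^2N)$, the term $(\Delta/\lambda)\log N$ is $O(M)$. The two bounds of Theorem 1(c) now give the two upper bounds, and Theorem 2 gives the lower bounds. □

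We turn to the proof of Theorem 2. Fix an $\ell$-accurate algorithm, and stop it after $t$ probes, where $t$ is 100 times its worst-case expected cost.

For each term of the bound we construct two random graphs. Each will, with probability at least $0.99$, belong to the class and have its size in a prescribed range. No answer will be accurate for both ranges. The stopped algorithm then gives an answer accurate for the correct range with probability at least $0.99(2/3-0.01)>0.65$. Therefore
$$\text{its two output laws are at variation distance at least }0.3 .\tag{8}$$
The constant $c$ is chosen last, small enough for all the requirements below.

### 4.1 Random lifts

Let $d_0=199$. In the rest of this section, $d\ge d_0$ is an odd integer.

The random graph $F(d,K)$ has $d+1$ *fibres* of $K$ nodes each. Every two fibres are joined by an independent uniform perfect matching. This graph is simple and $d$-regular. It is a union of $d$ perfect matchings, because the complete graph on $d+1$ nodes is.

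Call an instance *good* if every set $U$ of at most half the nodes has at least $d|U|/10$ outgoing edges. The next two lemmas are proved in the appendix.

**Lemma 5** *For every $K\ge1$, $F(d,K)$ is good with probability at least $0.99$.*

Cheeger's inequality [14] states that a graph with isoperimetric number $I$ and degrees at most $d$ has gap at least $I^2/2d$. So a good instance has gap at least $d/200$. Designate $\lfloor d/20\rfloor$ of its matchings as *spare*. Without them the gap is still at least $d/800$.

**Lemma 6** *There is a constant $c_0>0$ with the following property. Let $d\le K$, $(dK)^{-1/2}\le\varepsilon\le1/10$ and $K'=\lceil(1+3\varepsilon)K\rceil$. Give $F(d,K)$ and $F(d,K')$ uniformly random ports, and uniformly random distinct identities from a common set. Place the initiator in the first fibre. Then the two output laws of any algorithm with at most $c_0\sqrt{dK}/\varepsilon$ probes are within variation distance $0.1$.*

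Under these assumptions $\varepsilon K\ge1$, so $K'\le(1+4\varepsilon)K\le2K$. Also $(1+\varepsilon)K<(1-\varepsilon)K'$, so no answer is accurate for both sizes.

Suppose that $\Delta\le\sqrt N$. Take the largest odd $d\le\min(\Delta,\sqrt N/2)$, and let $K=\lfloor N/(2d+2)\rfloor$. Since $N\ge100/c$, we have $d_0\le d\le K$ and $dK\ge N/5\ge\ell$. Good instances of both graphs lie in the class, because $d/200\ge\Delta/600\ge\lambda$. Lemma 6 and (8) give $t=\Omega(\sqrt{N\ell})$.

### 4.2 Hidden peers

We now prove that $t=\Omega(\ell\Delta/\lambda)$. Here and in Section 4.3, $d$ is the largest odd integer not above $\Delta$, and $C=10^4$.

*Construction.* Fix a good $d$-regular instance, the *core*, with $n\in[N/8,N/4]$ nodes. Define two integers $g$ and $r$ as follows.

- If $C\lambda\ge1/200$, let $g=1$ and $r=\lceil C\lambda\rceil$.
- Otherwise, let $r=1$ and let $g$ be the largest multiple of 200 not above $1/(C\lambda)$.

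In both cases $C\lambda\le r/g\le200C\lambda$. A *gadget* is a rooted graph on $g$ nodes. It is a single node if $g=1$, and a fixed good instance of $F(d_0,g/200)$ otherwise.

Cut each spare matching of the core into *slots* of $r$ edges, ignoring any remainder. This gives $n_s\ge dn/(160r)$ slots. To *activate* a slot, delete its edges and join their $2r$ endpoints, through the freed ports, to the root of a new gadget. The identities and ports of this gadget are fixed in advance for each slot. The graph stays simple and the core nodes keep their degree. A root has degree $2r$ or $201$, hence at most $\Delta$.

Let $p=n/(gn_s)$. Then $p=O(\lambda/\Delta)$, so $p\le1/4$. Activate the slots independently, with probability $p$ in the first graph and $(1+10\varepsilon)p$ in the second.

The mean numbers of added nodes are $n$ and $(1+10\varepsilon)n$. By Chebyshev's inequality, each is attained within relative error $\varepsilon$, except with probability at most $g\ell/n\le8c$. In that case both sizes are at most $3.2n\le N$. No answer suits both, since for $\varepsilon\le1/10$
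$$(1+\varepsilon)(2+\varepsilon)<(1-\varepsilon)\big(1+(1-\varepsilon)(1+10\varepsilon)\big).$$

*Gap.* Let $f$ be a function on the resulting graph, let $\bar f$ be its mean on the core, and write $\mathcal E=\mathcal E(f)$. Then
$$J:=\sum_{v\in\text{core}}(f_v-\bar f)^2\le\frac{800\,\mathcal E}{d}.$$
Comparing each root $\rho$ with its $2r$ neighbours in the core gives
$$\sum_\rho(f_\rho-\bar f)^2\le\frac{\mathcal E+dJ}{r}\le\frac{801\,\mathcal E}{r}.$$
If $g>1$, then $r=1$ and a gadget has gap at least $1/2$. The sum of $(f_w-f_\rho)^2$ over a gadget is then at most $4g$ times the contribution of its edges to $\mathcal E$. Altogether,
$$\sum_v(f_v-\bar f)^2\le\Big(\frac{800}{d}+\frac{1610\,g}{r}\Big)\mathcal E\le\frac{\mathcal E}{\lambda}.$$
So the gap is at least $\lambda$, whichever slots are active.

*Cost.* A probe reveals the state of at most one new slot. The Kullback–Leibler divergence between the two laws of a slot is at most $(10\varepsilon p)^2/(p(1-p))\le200\varepsilon^2p$. The chain rule, Pinsker's inequality and (8) give $t\varepsilon^2p=\Omega(1)$. Hence $t=\Omega(\ell\Delta/\lambda)$.

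### 4.3 Hidden links

It remains to prove that $t=\Omega\big((\Delta/\lambda)\sqrt{N\ell/(\Delta+1/\lambda)}\big)$. Let
$$s=(d+1)\Big\lceil\frac1{\lambda d}\Big\rceil,\qquad K=\Big\lfloor\frac{N}{400s}\Big\rfloor ,$$
so that $1/\lambda\le s\le2(\Delta+1/\lambda)$. If $K<\max(\ell,d_0)$, then $\sqrt{N\ell/s}=O(\ell)$ and Section 4.2 suffices. So assume $K\ge\max(\ell,d_0)$.

*Construction.* Fix a good $d$-regular instance $B$ with $s$ nodes. Define two integers $a$ and $r$ as follows.

- If $C\lambda\le1$, let $r=1$ and let $a$ be the least even integer not below $C\lambda s$.
- Otherwise, let $r=\lceil C\lambda\rceil$ and $a=s$.

In both cases $r\le a\le s$ and $C\lambda s\le ar\le2C\lambda s$.

A *door* is an $r$-regular subgraph of $B$ on $a$ nodes, made of spare edges. In the first case we obtain doors by cutting up the spare matchings, and in the second by grouping them. Either way there are at least $d/(160C\lambda)$ edge-disjoint doors. Arrange $d_0q$ of them in $d_0$ rows of $q$ doors, where $q=\Omega(\Delta/\lambda)$.

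Take as *skeleton* either $F(d_0,K)$ or $F(d_0,K')$, with ports and identities as in Lemma 6. Replace each skeleton node $x$ by a copy $B_x$ of $B$. The copy of $v$ in $B_x$ has identity $(x,v)$. For each port $j$ of $x$, choose a door of row $j$ in $B_x$, uniformly and independently.

Each skeleton edge now has a chosen door at either end. Delete the edges of these two doors. Number the nodes of each door modulo $a$, and join node $h$ of one to node $h'$ of the other whenever $h+h'\in\{0,\dots,r-1\}$. Use the freed ports in a fixed order. The result is simple and $d$-regular, and has at most $N$ nodes.

*Gap.* Suppose that the skeleton is good, so that its gap is at least $1/2$. Let $\bar f_x$ be the mean of $f$ on $B_x$, and $\bar f$ its overall mean. Then
$$J:=\sum_x\sum_{v\in B_x}(f_v-\bar f_x)^2\le\frac{800\,\mathcal E}{d}.$$
Adjacent copies are joined by $ar$ edges. Summing over these edges gives
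$$ar\sum_{x\sim y}(\bar f_x-\bar f_y)^2\le3(\mathcal E+dJ)\le2403\,\mathcal E .$$
Therefore
$$\sum_v(f_v-\bar f)^2=J+s\sum_x(\bar f_x-\bar f)^2\le\Big(\frac{800}{d}+\frac{4806\,s}{ar}\Big)\mathcal E\le\frac{\mathcal E}{\lambda}.$$

*Cost.* Given probes to the skeleton alone, we can simulate the algorithm by choosing the doors ourselves. We probe an unknown skeleton port $(x,j)$ only when the algorithm probes an edge of the door chosen for it.

While this port is unknown, its door is uniform among the doors of row $j$ not yet tried in $B_x$. As long as fewer than $q/2$ have been tried, a probe finds it with probability at most $2/q$. At most $2t/q$ ports ever have $q/2$ doors tried. So the simulation makes at most $4t/q$ skeleton probes on average.

Stopping the simulation after $400t/q$ skeleton probes changes each output law by at most $0.01$. Lemma 6 and (8) then give $400t/q>c_0\sqrt{d_0K\ell}$. Since $K=\Omega(N/s)$, this completes the proof of Theorem 2. □

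## 5 Conclusion

The exact unbiasedness of Random Tour is compatible with a square-root cost. Mark&Tour is unbiased on every connected overlay. In the range of Corollary 1, no method improves on its worst-case cost by more than a constant factor.

Three limits should be noted. First, the lower bound assumes that peers must probe to learn who their neighbours are. Knowing the neighbour lists changes only constants when degrees are bounded, but may help when they are large. Second, in terms of the average degree we obtain matching bounds only at fixed accuracy, and only when the gap is at least the reciprocal of that degree. Third, the analysis is for a static overlay, and we have neither optimised the constants nor run simulations.

## 6 Appendix

### 6.1 Proof of Lemma 2

Let $g_v=\mathbf E_ve^{-\tau_S/\theta}$, and let $\bar g$ be the mean of $g$. The vector $w=g+\theta Lg$ vanishes outside $S$ and has sum $N\bar g$. Since $g=1$ on $S$,
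$$\|g\|_2^2+\theta\,\mathcal E(g)=g^\top w=N\bar g .$$
The triangle and Cauchy–Schwarz inequalities give
$$\|w-\bar g\,\mathbf 1\|_*\le\frac{\|g\|_2}{\sqrt{\lambda_2}}+\theta\sqrt{\mathcal E(g)}\le\sqrt{(\theta+1/\lambda_2)N\bar g}.$$
Apply (2) with $x=u$ and $\nu=w/(N\bar g)$. This gives $H\le(\theta+1/\lambda_2)/\bar g$. The first claim follows, since $\mathbf P_u(\tau_S\le\theta)\le e\bar g$.

For the second claim, let $h=\Gamma_S\mathbf 1$. It has mean $H$, and $\mathcal E(h)=NH$. So
$$\mathbf E_u\tau_S^2=\frac2N\mathbf 1^\top\Gamma_S^2\mathbf 1=\frac2N\|h\|_2^2\le2H^2+\frac{2H}{\lambda_2}.$$
Markov's inequality completes the proof. □

### 6.2 Proof of Lemma 3

*The bound on $Q$.* The quadratic form of $D^{1/2}L^+D^{1/2}$ takes the value $1/\gamma_j$ at the unit vector $D^{1/2}\psi_j$. These vectors are orthogonal, so $Q$ is at most the squared Frobenius norm of that matrix. Using $2d_vd_w\le d_v^2+d_w^2$,
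$$Q\le\sum_{v,w}d_vd_w(L^+_{vw})^2\le\sum_v\|d_vL^+e_v\|_2^2 .$$
Now $d_ve_v=Le_v+Ae_v$, so $d_vL^+e_v=(e_v-u)+L^+Ae_v$. The graph is simple, so $\|Ae_v\|_2=\sqrt{d_v}$. Hence
$$Q\le\sum_v\Big(1+\frac{\sqrt{d_v}}{\lambda_2}\Big)^2\le2N+\frac{4m}{\lambda_2^2}.$$

*The bound on $\omega$.* We use a standard truncation argument for Green functions. Fix $v$ and let $g=L^+e_v$, which has mean zero. For $y>0$ let $U_y=\{w:g_w>y\}$. If $f$ is a nondecreasing 1-Lipschitz function of $g$, with mean $\bar f$, then comparing edge by edge gives
$$\mathcal E(f)\le f^\top Lg=f_v-\bar f .$$

First take $f=\min(g,y)$. Then $\bar f\le0$ and
$$\lambda_2|U_y|(y-\bar f)^2\le\mathcal E(f)\le y-\bar f .$$
So $|U_y|\le1/(\lambda_2y)$. In particular, $U_y$ is empty for $y>1/\lambda_2$.

Next take $f=\min((g-y/2)^+,y/2)$. Then $\mathcal E(f)\le y/2$, so at most $2/y$ edges join $U_y$ to the complement of $U_{y/2}$. As the graph is simple,
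$$\mathrm{vol}(U_y)\le|U_y|\,|U_{y/2}|+\frac2y\le\frac{2}{\lambda_2^2y^2}+\frac2y .$$
Also $\mathrm{vol}(U_y)\le2m$. Integrating each of the two terms, capped at $2m$, gives
$$\omega_v=\sum_wd_wg_w\le\int_0^{1/\lambda_2}\mathrm{vol}(U_y)\,dy\le\frac{4\sqrt m}{\lambda_2}+2+2\ln^+\frac{m}{\lambda_2}.$$
Finally, $\ln^+(m/\lambda_2)\le\ln N+\sqrt m/\lambda_2$, because $\sqrt m\le N$.

*The other bounds.* Comparing Rayleigh quotients gives $\gamma_2\ge\lambda_2/\Delta$. We have $\sigma\le2m\|\pi\|_2^2/\lambda_2\le\Delta/\lambda_2$. We also have $\sigma=\pi^\top\omega\le\max_v\omega_v$. □

### 6.3 Proof of Lemma 5

Let $U$ contain a fraction $\alpha\le1/2$ of the nodes. The number of edges inside $U$ is a sum of independent hypergeometric variables, with total mean at most
$$\mu=\frac{|U|^2}{2K}=\frac{\alpha(d+1)|U|}{2}.$$
The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable [7, Theorem 4]. So Chernoff's bound applies. With $y=0.4(d+1)|U|$ and $z=\mu/y=5\alpha/4$, the set $U$ spans at least $y$ edges with probability at most $(ze^{1-z})^y$.

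We have $ze^{1-z}\le\alpha^{1/8}$. Indeed, the ratio of the left side to the right side increases on $(0,1/2]$ and is below 1 at $\alpha=1/2$. There are at most $(e/\alpha)^{|U|}\le\alpha^{-3|U|}$ sets of this size. So some set spans its $y$ edges with probability at most
$$\sum_{j\ge1}2^{-j((d+1)/20-3)}\le\frac1{127}.$$
Otherwise every $U$ has at least $d|U|-2y\ge d|U|/10$ outgoing edges. □

### 6.4 Proof of Lemma 6

Let the algorithm make at most $t\le c_0\sqrt{dK}/\varepsilon$ probes, so that $t\le c_0dK$. We may assume that it is deterministic and never probes a known edge. We also tell it the fibre of each node it finds.

Consider a probe from a node $v$ in fibre $a$. It lands in a fibre $b$ that is uniform among the other fibres to which $v$ has no known edge. Suppose that $n_b$ nodes of $b$ are known, and that $r$ edges between $a$ and $b$ are known. In $F(d,K)$, the probe reaches a known node with probability
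$$p=\frac{n_b-r}{K-r}\le\frac{n_b}{K}.$$
In $F(d,K')$ this probability is $p'=(n_b-r)/(K'-r)$. The rest of the answer has the same conditional law in both graphs: which known node is reached, the identity of a new node, and the port of arrival.

If $n_b\le K/2$, then $p\le1/2$ and $0\le p-p'\le8\varepsilon p$. Given $b$, the Kullback–Leibler divergence of the second law of the answer from the first is then zero if $p=0$, and otherwise at most
$$\frac{(p-p')^2}{p(1-p)}\le\frac{128\,\varepsilon^2n_b}{K}.\tag{9}$$

Let $q_b$ count the probes that land in $b$. At most $4t/d$ nodes ever have more than $d/2$ known edges, and each of them sends at most one probe into $b$. Every other probe lands in $b$ with conditional probability at most $2/d$. So, in both graphs, $q_b$ is stochastically dominated by $4t/d+\mathrm{Bin}(t,2/d)$. In particular,
$$\mathbf Eq_b^2\le\Big(\frac{6t}{d}\Big)^2+\frac{2t}{d}.$$

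Stop the algorithm as soon as some $q_b$ exceeds $K/4$. For small $c_0$, Chernoff's bound shows that this happens with probability at most $(K+1)(16ec_0)^{K/8}\le0.01$ in either graph. Until then $n_b\le K/4+1\le K/2$, so (9) applies.

Just before the $j$-th probe that lands in $b$, we have $n_b\le j$. By the chain rule, the divergence between the stopped transcripts is at most
$$\frac{128\,\varepsilon^2}{K}\sum_b\mathbf Eq_b^2=O\Big(\frac{\varepsilon^2t^2}{dK}+\frac{\varepsilon^2t}{K}\Big)=O(c_0),$$
where we used $d\le K$. For small $c_0$, Pinsker's inequality bounds their variation distance by $0.08$. Adding the two stopping probabilities proves the lemma. □
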